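# Limits of Uniform Approximation for the Number of Retransmissions of Bounded Documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jelenković and Skiani showed that, for smoothly proportional hazard functions, the tail $\mathbb P[N_b>n]$ of the number of retransmissions of a document bounded by $b$ is approximated by the product of a power law and a Gamma distribution, uniformly in large $n$ and $b$. We determine how much of this uniformity can be kept when the law of $N_b$ is known only through $m$ independent samples, or only to within Hellinger distance $m^{-1/2}$. Let $q$, assumed bounded away from one, be the probability that an availability period exceeds $b$. Let $M=m\,\mathbb P[L>b]$ be large, where $L$ is the document size before truncation.

Around every system whose two hazard rates are within a constant factor, we construct undetectable perturbations that rule out asymptotically exact approximation once $nq$ reaches the order $\log^2M$. For large $nq$ below this threshold they force a relative error of at least $e^{-(1+o(1))J}$, where $J$ is given explicitly by a Jacobi elliptic function with parameter $q$. Above it they force an error of order $nq/\log^2M$ in $\log\mathbb P[N_b>n]$. A single estimator, which uses the retransmission counts alone, attains both bounds.

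*Keywords:* retransmissions; restarts; truncated distributions; Gamma distributions; minimax lower bounds; mixtures of geometric distributions.

## 1. Introduction

Many communication and computing systems recover from a failure by repeating the interrupted task from its beginning. It was observed in [4] that this can create power law delays from light-tailed ingredients, and the effect was analyzed in generality in [6, 7, 1]. When the documents are bounded, the power law occupies only the main body of the distribution and is followed by a geometric tail. Parts of this transition were described in [13].

The whole transition was characterized by Jelenković and Skiani [5]. Let $\bar F$ and $\bar G$ be the tails of the document size and of the channel availability period, and let $N_b$ be the number of retransmissions of a document conditioned to be at most $b$. Assume that $\bar F=\bar G^{\alpha}/\ell(1/\bar G)$, where $\alpha>0$ and $\ell$ is slowly varying and eventually differentiable with $z\ell'(z)/\ell(z)\to0$. Theorems 3 and 4 of [5] state that

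$$
\mathbb P[N_b>n]\sim\frac{\alpha}{n^\alpha\,\ell(n\wedge \bar G(b)^{-1})}\int_{-n\log G(b)}^\infty e^{-z}z^{\alpha-1}\,dz \tag{1.1}
$$

as $n,b\to\infty$, with no restriction on their relative growth.

Formula (1.1) presupposes an exact model. There are two natural ways to strengthen it. One is to extend it to systems whose retransmission law is merely close to that of the model. The other is to replace it by an equally uniform approximation computed from observed retransmission counts. In this paper we show that neither is possible for all $n$, and we find exactly how far both can go.

Specifically, suppose that $m$ counts are observed, and put $q=\bar G(b)$ and $M=m\bar F(b)$. Assume that the two hazard rates are within a constant factor, that $q$ is bounded away from one, and that $M$ and $nq$ are large. Informally, the smallest error in $\log\mathbb P[N_b>n]$ that can be guaranteed is

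$$
\Big(1+\frac{nq}{\log^2M}\Big)e^{-J},\qquad e^{-J}=\min_{0\le t\le1/2}M^{-t}\,\operatorname{dn}(Kt\,|\,q)^{-2n}. \tag{1.2}
$$

Here $\operatorname{dn}$ is the Jacobi elliptic function and $K=\int_0^{\pi/2}(1-q\sin^2\phi)^{-1/2}d\phi$. The lower and upper bounds agree up to constants and a factor $1\pm\epsilon$ in $J$, uniformly in $n$ and $b$; see Theorems 1–3.

Expression (1.2) has three regions.

- For $n\le n^*=\log M/\big(2K(1-\sqrt{1-q})\big)$ we have $e^{-J}=(MG(b)^n)^{-1/2}$. Up to logarithmic factors, this is the accuracy of the empirical tail.
- For $\log M\ll nq\ll\log^2M$ we have $J\sim\log^2M/(4K^2nq)$. The relative error still vanishes, although no sample is likely to come near $n$.
- From the order $nq=\log^2M$ onward, no approximation based on the samples is asymptotically exact throughout the class.

The perturbations behind the lower bound change the hazard rate of the documents by an arbitrarily small fraction, and they preserve the assumptions of (1.1). We also show that the geometric decay rate can be estimated with relative error of order $\log^{-2}M$, and no better.

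The retransmission studies above treat known distributions. The closest work that we know on the inverse question concerns mixtures and completely monotone functions. Logarithmic minimax rates for mixing densities are obtained in [12, 11], and [11] also gives a consistent estimator of the support. Brown and Grabovsky [2] show that two completely monotone functions that agree to relative precision $\varepsilon$ in $L^2(0,1)$ can differ at $z>1$ by $\varepsilon^{(2/\pi)\arcsin(1/z)+o(1)}$, and by no more. In our problem the data lie on the integers, their precision varies exponentially along the tail, and the error is measured relative to a probability whose exponential decay rate is unknown.

Several ideas that we use are classical. The square in $\log^2M$ reflects the approximation of $z^n$ by polynomials of degree about $\sqrt n$ [9], which also underlies the Lanczos method [8]. Harmonic measure and conformal mapping are the standard tools for quantitative analytic continuation [15], and our domain is the Grötzsch ring in logarithmic coordinates. Two-point lower bounds are matched with complex-analytic upper bounds in [10]. The contour in Lemma 4 is modeled on one for Bessel functions of imaginary order [14], and our estimator follows the one-sided principle of [3].

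From an engineering point of view, the results say how far a retransmission model can be trusted after it has been checked against a log of retry counts. They do not cover logs that also record document sizes or availability periods.

Subsection 1.1 fixes the model. Section 2 contains the main results, Section 3 works out examples, and Section 4 contains the construction for the lower bound and the remaining proofs.

### 1.1. Description of the Channel

The channel is available during i.i.d. periods $A_1,A_2,\dots$ with distribution function $G$. The document size $L$ is independent of the channel and has distribution function $F$. Both distributions are absolutely continuous on $(0,\infty)$ with unbounded support. For $b$ with $F(b),G(b)>0$, let $L_b$ be $L$ conditioned on $L\le b$, and let $N_b=\inf\{n:A_n>L_b\}$. We call $(F,G,b)$ a *system* and write

$$
S(n)=\mathbb P[N_b>n]=\mathbb E\,G(L_b)^n,\qquad p=\bar F(b),\qquad q=\bar G(b),\qquad s=-\log G(b).
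$$

Given $m>0$ and an integer $n$, we put

$$
M=mp,\qquad \lambda=\log M,\qquad x=ns,\qquad j_0=\lceil 1/s\rceil+1 .
$$

**Definition 1.** Let $a>1$, and consider a system with $s\le a$. It is *$a$-regular* if

$$
a^{-1}\,\frac{pe^{-ns}}{ns}\le S(n)\le a\,\frac{pe^{-ns}}{ns}\qquad\text{for all integers }n\ge1/s. \tag{1.3}
$$

It has *$a$-comparable hazards* if the hazard rates $h_F,h_G$ are positive on $(0,b)$ and satisfy $a^{-1}\le h_F/h_G\le a$ there.

Under the assumptions of (1.1), condition (1.3) holds with one value of $a$ for all large $b$, because the integral in (1.1) has order $x^{\alpha-1}e^{-x}$ for $x\ge1$. By Lemma 2 below, $a$-comparable hazards imply regularity with a constant that depends only on $a$.

For laws $P,\tilde P$ on the integers we use

$$
\operatorname{Hel}^2=\sum_j\Big(\sqrt{\tilde P_j}-\sqrt{P_j}\Big)^2\le\chi^2=\sum_j\frac{(\tilde P_j-P_j)^2}{P_j}.
$$

The letters $c,C$ denote positive constants that depend only on the parameters $a,\epsilon,H$ of the statement at hand. We write $y\asymp z$ for $cz\le y\le Cz$. Since $s\le a$, we have $q\asymp s$, $K\asymp1$ and $j_0s\asymp1$.

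## 2. Main Results

We first prove a general upper bound in Proposition 1. It implies Theorem 1, a stability result for arbitrary document laws. Theorem 2 is the matching lower bound, and Corollary 1 gives the resulting range of (1.1). Approximations computed from samples are treated in Subsection 2.1.

Write $J=J(n,\lambda)$ for the exponent in (1.2), and put

$$
\Delta_\gamma(n)=(1+x/\lambda^2)\,e^{-\gamma J(n,\lambda)} .
$$

Both bounds rest on the function

$$
\beta(u)=\frac1{2K}\int_0^u\frac{dz}{\sqrt{Q(z)}},\qquad Q(u)=(1-e^{-u})(1-e^{u-s}).
$$

It is defined, with the principal square root, on the strip $|\Im u|\le\pi$ slit along $(-\infty,0]$ and $[s,\infty)$. Identifying the two edges of the strip gives the *slit cylinder*. Let

$$
\rho=|u|/s,\qquad d=\operatorname{dist}(u,(-\infty,0])/s,\qquad \Sigma=\{\Re u<s/2,\ 0<\Im u<\pi\}.
$$

**Lemma 1.** *Let $s\le a$.*

*(i) On $[0,s/2]$, $\beta$ is increasing and concave, and $\beta(u)\asymp\sqrt{u/s}$. Also $\beta(s/2)=1/2$, $\beta'(s/2)=1/(2K(1-e^{-s/2}))$, and*

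$$
J(n,\lambda)=\max_{0\le u\le s/2}\{\lambda\beta(u)-nu\}.
$$

*(ii) On the line $\Re u=s/2$ we have $\Re\beta=1/2$, $|\beta^{(k)}(u)|\le C|u|^{-k}$ for $k=1,2,3$, and $0<\beta'(u)<\beta'(s/2)$ unless $u=s/2$. The increment of $\beta$ around the cylinder is $2iT$, where $T=\int_0^\pi\beta'(s/2+it)\,dt\ge c$. In particular, $\Re\beta$ is harmonic on the slit cylinder.*

*(iii) For $v<0$, $\beta(v\pm i0)=\pm i\theta(v)$, where $\theta(v)=\frac1{2K}\int_v^0|Q|^{-1/2}$. In $\Sigma$ we have $\Im\beta'<0$, and $\beta(u)\to iT$ uniformly as $\Re u\to-\infty$.*

*(iv) For $\Re u\le s/2$, $|\beta'(u)|\le C(s|u|)^{-1/2}$ and $\Re\beta(u)\le Cd/\sqrt\rho$. For $\rho\le c$, $\beta(u)=K^{-1}\sqrt{u/q}\,(1+O(\rho))$.*

**Proof.** See Section 4.

Part (i) gives $n^*=\lambda\beta'(s/2)\asymp\lambda/s$ and

$$
J\asymp\frac{\lambda^2}{x+\lambda},\qquad J=\frac{\lambda-x}{2}\quad\text{for }n\le n^*. \tag{2.1}
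$$

Since $J$ is convex and nondecreasing in $\lambda$, it follows that, for $|\delta|\le1/2$,

$$
|J(n,(1+\delta)\lambda)-J(n,\lambda)|\le2|\delta|\,J(n,2\lambda)\le C|\delta|\,J(n,\lambda). \tag{2.2}
$$

Part (iv) gives $J\sim\lambda^2/(4K^2nq)$ as $x/\lambda\to\infty$.

In the next result, $\omega(z)=\sqrt{1+z}\,\log(e+z)$.

**Proposition 1.** *For any $a>1$, $H\ge1$ and $\epsilon\in(0,1)$ there exist $C,M_0$ with the following property. Consider an $a$-regular system with $M\ge M_0$. Let $\tilde S(j)=\mathbb E Z^j$, where $0\le Z\le e^{-\tilde s}$ and $\tilde s\ge s$, and suppose that*

$$
m|\tilde S(j)-S(j)|\le H\omega(mS(j))\qquad\text{for all integers }j\ge1/s. \tag{2.3}
$$

*Then $\tilde s/s-1\le C/\lambda^2$ and*

$$
\Big|\log\frac{\tilde S(n)}{S(n)}\Big|\le C\Delta_{1-\epsilon}(n)\qquad\text{for all }n\ge1/s. \tag{2.4}
$$

**Proof.** For $j\ge1$ write

$$
g(j)=p^{-1}e^{js}(\tilde S(j)-S(j))=\int_{(-\infty,0]}e^{jv}\,\nu(dv),
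$$

where $p\nu$ is the difference of the laws of $s+\log Z$ and $s+\log G(L_b)$. Mass at $-\infty$ is discarded. By (1.3), for $j\ge1/s$,

$$
\Big|\frac{\tilde S(j)}{S(j)}-1\Big|\le a\,js\,|g(j)|,\qquad \int e^{jv}|\nu|(dv)\le\frac{2a}{js}+|g(j)|. \tag{2.5}
$$

Since $mS(j)\le aMe^{-js}$, assumption (2.3) gives

$$
|g(j)|\le C\lambda e^{(js-\lambda)/2} \tag{2.6}
$$

for $1\le js\le\lambda$. In particular, the measure $\mu(dv)=e^{j_0v}|\nu|(dv)$ has mass at most $C$. Hence $|g(j)|\le C$ for $j\ge j_0$, and (2.6) holds for all $j\ge1/s$.

Let $X=c_0\lambda^2$, where $c_0$ will be chosen later, and define

$$
W=\max\Big\{1,\ \max_{1\le js\le X}js\,|g(j)|\Big\}.
$$

We claim that, for large $M$ and with $C_1\ge1$ independent of $c_0$,

$$
x|g(n)|\le C_1We^{-(1-\epsilon)J}\qquad\text{for }1\le x\le X. \tag{2.7}
$$

For $n\le n^*$ this follows from (2.6) and (2.1), since $J\asymp\lambda$. Assume from now on that $n>n^*$, so that $x\ge c\lambda$.

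First, we have

$$
\mu([-sy,0])\le CWy\qquad\text{for all }y\ge1/X. \tag{2.8}
$$

For $y\le1/(2a)$ this follows from (2.5) with $j=\lfloor1/(sy)\rfloor$. For larger $y$ it follows from the bound on the total mass.

Next, fix an integer $k\ge4$, depending only on $a$ and $\epsilon$. For $\Re u>0$ define

$$
\Psi(u)=s^{k+1}\sum_{j\ge0}j^kg(j_0+j)e^{-ju}=s^{k+1}\int R_k(u-v)\,e^{j_0v}\nu(dv),
$$

where $R_k$ is $(-1)^k$ times the $k$th derivative of $(1-e^{-z})^{-1}$. The integral continues $\Psi$ analytically to the cylinder minus $(-\infty,0]$. On the line $\Re u=s/2$, use (2.6) for $js\le\lambda$ and $|g|\le C$ for the other terms. For large $M$ this gives

$$
|\Psi(u)|\le C\lambda^{k+2}e^{-\lambda/2}\le e^{-(1-1/k)\lambda/2}. \tag{2.9}
$$

We also have $|R_k(z)|\le C|z|^{-k-1}$ for $|\Im z|\le\pi$. Split the integral into the range $|v|\le2|u|$ and the dyadic ranges beyond it. Then (2.8) and $d\le\rho$ yield

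$$
|\Psi(u)|\le CW\rho\,d^{-k-1}\qquad\text{whenever }\rho\ge1/X. \tag{2.10}
$$

Now consider the set $\Omega=\{\Re u\le s/2,\ xd^2\ge\rho>0\}$. On it $\rho\ge d\ge1/x$, and it is a compact subset of the slit cylinder. By (2.10), $|\Psi|\le CWx^k$ on $\Omega$. A boundary point of $\Omega$ either lies on $\Re u=s/2$, where (2.9) holds and $\Re\beta=1/2$, or satisfies $xd^2=\rho$, where $\Re\beta\le C/\sqrt x$ by Lemma 1(iv). The maximum principle for the subharmonic function $\log|\Psi|+(1-1/k)\lambda\Re\beta$ therefore gives

$$
|\Psi(u)|\le CWx^k\exp\big(C\lambda/\sqrt x-(1-1/k)\lambda\Re\beta(u)\big),\qquad u\in\Omega .
$$

For $1/n\le u_0\le s/2$, the circle $\Re u=u_0$ lies in $\Omega$. On it $d=\rho$, and $\Re\beta(u)\ge\beta(u_0)$ by Lemma 1(ii), (iii) and conjugate symmetry. Together with (2.10), this shows that

$$
|\Psi(u_0+it)|\le CW\min\{x^kE,\ (s/|t|)^k\},\qquad E=e^{C\lambda/\sqrt x-(1-1/k)\lambda\beta(u_0)} .
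$$

The integral of the right side over $t$ is at most $CWs\,x^{k-1}E^{1-1/k}$. Extracting the Fourier coefficient of index $n-j_0\ge n/2$, we obtain

$$
x|g(n)|\le CW\exp\big(nu_0-(1-1/k)^2\lambda\beta(u_0)+C\lambda/\sqrt x\big).
$$

Minimize over $u_0$. The restriction $u_0\ge1/n$ costs at most a factor $e$, and $\lambda/\sqrt x\le C\sqrt J$ by (2.1). Taking $k$ large and applying (2.2) proves (2.7).

By (2.1), we can now choose $c_0$ so that $aC_1e^{-(1-\epsilon)J}\le1/2$ for all $x\le X$ and large $M$. Then (2.7) gives $W\le\max\{1,W/2\}$, so $W=1$. Thus (2.5) and (2.7) prove (2.4) for $x\le X$, and they show that $1/2\le\tilde S/S\le3/2$ in this range.

Finally, let $x>X$. The sequence $\psi(j)=p^{-1}e^{js}\tilde S(j)$ is nonincreasing and log-convex. For $n_1=\lfloor X/(2s)\rfloor$ we have shown that $\psi(n_1)\asymp\psi(2n_1)\asymp1/X$. Hence

$$
cX^{-1}e^{-Cx/X}\le\psi(n)\le CX^{-1}.
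$$

Since $\tilde S(n)/S(n)\asymp x\psi(n)$ and $J\le C$, this proves (2.4) for $x>X$. Moreover, $\psi(2n_1)\le e^{-n_1(\tilde s-s)}\psi(n_1)$, so $\tilde s-s\le C/n_1\le Cs/\lambda^2$. ∎

**Theorem 1.** *For any $a>1$ and $\epsilon\in(0,1)$ there exist $C,M_0$ such that the following holds for every $a$-regular system with $M\ge M_0$. Let a document with an arbitrary size distribution on $[0,b]$, independent of the channel, require $\tilde N$ retransmissions. If $\operatorname{Hel}^2(\tilde N,N_b)\le1/m$, then*

$$
\Big|\log\frac{\mathbb P[\tilde N>n]}{\mathbb P[N_b>n]}\Big|\le C\Delta_{1-\epsilon}(n)\qquad\text{for all }n\ge1/s .
$$

**Proof.** Let $\tilde S(j)=\mathbb P[\tilde N>j]$. The triangle inequality in $\ell^2$ gives $|\tilde S(j)^{1/2}-S(j)^{1/2}|\le m^{-1/2}$. Thus (2.3) holds with $H=3$, and Proposition 1 applies with $\tilde s=s$. ∎

Our main result shows that this bound is attained, up to $\epsilon$, by small perturbations of any system with comparable hazards. Tildes denote quantities of the perturbed system.

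**Theorem 2.** *For any $a>1$ and $\epsilon\in(0,1)$ there exist $c,x_0,M_0$ with the following property. Let $(F,G,b)$ have $a$-comparable hazards, and let $M\ge M_0$ and $ns\ge x_0$. Then there is a system $(\tilde F,G,\tilde b)$ with $\tilde b\le b$ such that*

*(i) $|h_{\tilde F}/h_F-1|\le\epsilon$ on $(0,b)$, and $h_{\tilde F}=h_F$ on $(b,\infty)$;*

*(ii) the two retransmission laws satisfy $\chi^2\le\epsilon^2/m$;*

*(iii) $|\log(\tilde S(n)/S(n))|\ge c\,\Delta_{1+\epsilon}(n)$.*

*If $ns\le\lambda^2$, one can take $\tilde b=b$. There is also a system satisfying (i), (ii) and $\tilde s/s-1\ge c/\lambda^2$.*

**Proof.** See Section 4.

**Remark 1.** By (i), if $(F,G)$ satisfies the assumptions of (1.1), then so does $(\tilde F,G)$, with the same $\alpha$.

**Remark 2.** For $ns\le\lambda^2$ the lower bound applies even if $G$ and $b$ are known exactly. For larger $n$, knowing $b$ alone does not help. Indeed, multiplying both document sizes and availability periods by $b/\tilde b$ restores the bound $b$ without changing the retransmission law.

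**Corollary 1.** *Let $(F,G)$ satisfy the assumptions of (1.1). As $b\to\infty$, let $n=n(b)\to\infty$ and $0<\delta_b^2=o(\bar F(b))$. Consider all families of document laws on $[0,b]$ for which $\operatorname{Hel}(\tilde N,N_b)\le\delta_b$. If*

$$
n\bar G(b)=o\Big(\log^2\frac{\bar F(b)}{\delta_b^2}\Big), \tag{2.11}
$$

*then $\mathbb P[\tilde N>n]$ is asymptotic to the right side of (1.1) for every such family. If the hazard rates are positive and their ratio is bounded away from zero and infinity, then (2.11) is also necessary.*

**Proof.** Take $m=\delta_b^{-2}$. For $ns\ge1$, condition (2.11) gives $J\to\infty$, and Theorem 1 applies. For $ns<1$, use $S(n)\ge cp$ and $|\tilde S(n)^{1/2}-S(n)^{1/2}|\le\delta_b$. If (2.11) fails, then $J$ is bounded along a subsequence, and Theorem 2 keeps $\tilde S(n)/S(n)$ away from one. ∎

### 2.1. Approximations Computed from Samples

Let $S_m(j)$ be the fraction of $m$ independent copies of $N_b$ that exceed $j$. Call a law of $Z\in[0,1]$ *admissible* if

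$$
m\,|\mathbb EZ^j-S_m(j)|\le H\omega(mS_m(j))\qquad\text{for all }j\ge1 .
$$

Choose an admissible law with the smallest essential supremum, denote this supremum by $e^{-\hat s}$, and set $\hat S(n)=\mathbb EZ^n$. In words, we fit the mixture of geometric distributions with the fastest decay that the data allow.

If any law is admissible, the minimum is attained, because the admissible set is weakly compact and $\operatorname{ess\,sup}Z=\sup_j(\mathbb EZ^j)^{1/j}$ is lower semicontinuous. Otherwise the estimates are defined arbitrarily.

**Theorem 3.** *Let $\epsilon\in(0,1)$.*

*(a) There is $H$, depending only on $\epsilon$, such that for every $a>1$ the following holds with suitable $C,M_0$. For every $a$-regular system with $M\ge M_0$, with probability at least $1-\epsilon$,*

$$
\Big|\log\frac{\hat S(n)}{S(n)}\Big|\le C\Delta_{1-\epsilon}(n)\quad\text{for all }n\ge1/s,\qquad 0\le\frac{\hat s}{s}-1\le\frac{C}{\lambda^2}.
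$$

*(b) Under the assumptions of Theorem 2, every estimator of $\log S(n)$ from $m$ counts has error at least $c\,\Delta_{1+\epsilon}(n)$ with probability at least $(1-\epsilon)/2$, either for the given system or for its perturbation. The same holds for estimators of $s$, with error $cs/\lambda^2$.*

**Proof.** (a) By the Appendix, there is $H_0=H_0(\epsilon)$ such that, with probability at least $1-\epsilon$,

$$
m|S_m(j)-S(j)|\le H_0\,\omega(mS(j))\qquad\text{for all }j. \tag{2.12}
$$

Since $\omega(z)=o(z)$, on this event the numbers $mS_m(j)$ and $mS(j)$ are either both bounded or within a factor two of each other. Hence $\omega(mS_m(j))\asymp\omega(mS(j))$, with constants depending only on $\epsilon$. For a suitable $H$ the law of $G(L_b)$ is therefore admissible, which forces $\hat s\ge s$. By the triangle inequality, $\hat S$ satisfies (2.3) with a larger constant. Now apply Proposition 1.

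(b) Relative entropy is at most $\chi^2$. By Pinsker's inequality and Theorem 2(ii), the two laws of the sample are therefore within total variation distance $\epsilon$. An estimate cannot be closer to both target values than half of their difference. Thus the two probabilities of an error at least this large add up to at least $1-\epsilon$. ∎

## 3. Examples

The examples below evaluate the preceding formulas. They involve no simulation.

**Example 1.** Let $b\to\infty$. Uniformly for $0<y\le1/2$ we have $Q(sy)\sim s^2y(1-y)$, and hence $\beta(sy)\sim\frac2\pi\arcsin\sqrt y$. By (2.2), $J\sim r(\xi)\log M$, where $\xi=ns/\log M$ and

$$
r(\xi)=\begin{cases}\dfrac{1-\xi}2,&\xi\le2/\pi,\\[2mm] \sqrt{\dfrac{\xi^2}4-\dfrac1{\pi^2}}-\dfrac\xi2+\dfrac1\pi\arcsin\dfrac2{\pi\xi},&\xi>2/\pi .\end{cases}
$$

For fixed $\xi>0$ and comparable hazards, the optimal relative error is $M^{-r(\xi)+o(1)}$ as $M\to\infty$. The empirical tail attains this exponent only for $\xi\le2/\pi$. At $\xi=1$ the expected number of samples exceeding $n$ tends to zero, but $r(1)\approx0.105$ is still positive.

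**Example 2.** Assume comparable hazards, and suppose that $S(n)$ is required with relative error $\varepsilon$, where $1\ll\log(1/\varepsilon)\ll nq$. By Theorem 3, the necessary and sufficient number of samples is

$$
m=\frac1{\bar F(b)}\exp\Big((2K+o(1))\sqrt{nq\log(1/\varepsilon)}\Big).
$$

The empirical tail needs $\bar F(b)^{-1}e^{(1+o(1))ns}$ samples for the same task.

## 4. Proofs

In this section we prove Lemma 1 and Theorem 2.

**Proof of Lemma 1.** We have

$$
Q(u)=1+e^{-s}-2e^{-s/2}\cosh(u-s/2). \tag{4.1}
$$

Thus $Q$ takes values in $(-\infty,0]$ only on the two slits, and $\beta'$ is analytic on the slit cylinder.

(i) For $0\le u\le s$, the substitution $1-e^{-u}=q\sin^2\phi$ gives $K\beta(u)=\int_0^\phi(1-q\sin^2z)^{-1/2}dz$. Hence $\beta(s)=1$ and $e^{-u}=\operatorname{dn}^2(K\beta(u)\,|\,q)$. The symmetry $Q(s-u)=Q(u)$ gives $\beta(s/2)=1/2$, and the formula for $J$ follows. The other claims hold because $Q$ increases on $[0,s/2]$, has order $su$ there, and satisfies $Q(s/2)=(1-e^{-s/2})^2$.

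(ii) By (4.1), $Q(s/2+it)$ lies in $(0,4]$ and increases strictly with $|t|\le\pi$. This proves everything except the derivative bounds. For $u$ on this line, the disc of radius $|u|/2$ about $u$ avoids the slits and their translates by $2\pi i\mathbb Z$. On this disc $|Q|\ge c|u|^2$, so Cauchy's estimates for $\beta'$ apply.

(iii) By (4.1), $\Im Q>0$ in $\Sigma$. This gives $\Im\beta'<0$ and the boundary values. On the line $\Im u=\pi$ we have $Q>0$, so $\Im\beta=T$ there. As $\Re u\to-\infty$, $\beta'$ decays exponentially, so $\beta$ has a uniform limit in $\Sigma$. The values on the two horizontal sides identify this limit as $iT$.

(iv) For $\Re u\le s/2$ we have $|1-e^{-u}|\ge c|u|$ and $|1-e^{u-s}|\ge cs$, which bounds $\beta'$. Integrate along the segment to $u$ from the nearest point of $(-\infty,0]$, where $\Re\beta=0$. The segment has length $sd$, and its point at fraction $t$ has modulus at least $t|u|$. Hence $\Re\beta(u)\le Cd/\sqrt\rho$. The last claim follows from $Q(u)=qu(1+O(\rho))$. ∎

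From now on the system has $a$-comparable hazards. Let $V=\log(G(L_b)/G(b))\le0$, so that $S(j)=e^{-js}\,\mathbb Ee^{jV}$.

**Lemma 2.** *The variable $V$ has density $(p/s)\,w(v)$, where*

$$
c\,e^{j_0v}\le w(v)\le C(1+|v|/s)^{a-1}.
$$

*Consequently $S(j)\ge cpe^{-js}/(1+js)$ for $j\ge0$, and $S(j)\le Cpe^{-js}/(js)$ for $j\ge1/s$.*

**Proof.** Put $y=1+|v|/s$, and define $z\le b$ by $G(z)=e^{-sy}$. A change of variables gives

$$
w(v)=\frac1{F(b)}\,\frac{h_F(z)}{h_G(z)}\,\frac{\bar F(z)}{\bar F(b)}\,\frac{s}{e^{sy}-1}.
$$

Here $F(b)\ge1-q^{1/a}\ge c$ and $1\le\bar F(z)/\bar F(b)\le(\bar G(z)/\bar G(b))^a\le y^a$. The last factor lies between $e^{-sy}/y$ and $1/y$. Since $y\le e^{|v|/s}$, we have $e^{-sy}/y\ge e^{-a}e^{j_0v}$. The bounds on $S$ follow by integration. ∎

By Lemma 1(iii), $\theta$ maps $(-\infty,0)$ bijectively onto $(0,T)$. We perturb $w(v)$ by $e^{j_0v}f(\theta(v))$, where $f$ is a bounded function on $(0,T)$. Define

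$$
D_f(j)=\frac{e^{-js}}s\int_{-\infty}^0e^{(j+j_0)v}f(\theta(v))\,dv,\qquad 
\|f\|_*=\sup_{j\ge0}\frac{|D_f(j)-D_f(j+1)|}{s\,e^{-js/2}(1+js)^{-3}} .
$$

The seminorm $\|f\|_*$ controls how visible the perturbation is in the retransmission counts.

**Lemma 3.** *There is $\eta=\eta(a,\epsilon)>0$ with the following property. Let $v_1\le0$. Suppose that $w(v)+e^{j_0v}f(\theta(v))=0$ on $(v_1,0)$, that $|f(\theta(v))|\le\eta$ for $v<v_1$, and that $\|f\|_*\le\eta$. Then there is a system $(\tilde F,G,\tilde b)$ satisfying Theorem 2(i), with $\tilde s=s+|v_1|$ and*

$$
\tilde S(j)=\frac{S(j)+pD_f(j)}{1+pD_f(0)},\qquad |D_f(0)|\le C\|f\|_*\le\tfrac12,\qquad \chi^2\le Cp\|f\|_*^2 .
$$

*If $v_1=0$, then $\tilde b=b$.*

**Proof.** Define $\tilde b\le b$ by $G(\tilde b)=e^{v_1}G(b)$. For $z<\tilde b$, multiply the density of $F$ at $z$ by $1+e^{j_0v}f(\theta(v))/w(v)$, where $v=\log(G(z)/G(b))$. Leave it unchanged elsewhere, and normalize to obtain $\tilde F$.

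By Lemma 2, the multiplier is within $\epsilon/3$ of one if $\eta$ is small. The same then holds for the ratio of the tails before normalization, which proves Theorem 2(i). Conditioning on $[0,\tilde b]$ gives the formula for $\tilde S$.

Put $P_j=S(j)-S(j+1)$ and $e_j=p(D_f(j)-D_f(j+1))$. Summing the increments of $D_f$ gives the bound on $D_f(0)$. Thus $\sigma=1+\sum_je_j\ge1/2$. Also $P_j\ge qS(j)\ge cps\,e^{-js}/(1+js)$. Therefore

$$
\chi^2=\frac{2\sigma-1+\sum_je_j^2/P_j}{\sigma^2}-1\le4\sum_j\frac{e_j^2}{P_j}\le Cp\|f\|_*^2\sum_{j\ge0}\frac{s}{(1+js)^5}\le Cp\|f\|_*^2 . \qquad∎
$$

The next lemma shows that a sine wave in $\theta$ is exponentially hard to detect, but has a much larger relative effect far in the tail.

**Lemma 4.** *Let $\tau\ge1$ be an integer multiple of $\pi/T$, and let $f(\theta)=\sin\tau\theta$.*

*(a) $\|f\|_*\le C\tau^3e^{-\tau/2}$.*

*(b) If $l=n+j_0$ satisfies $\tau\beta'(s/2)\le l\le B\tau^2/s$, then*

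$$
D_f(n)\ge c_B\,\tau^{-2}e^{-ns}e^{-J(l,\tau)},
$$

*where $c_B>0$ depends only on $a$ and $B$.*

**Proof.** (a) By Lemma 1(ii), $\Phi=e^{-\tau\beta}$ is single-valued on the slit cylinder. Collapse the circle $\Re u=s/2$ onto the slit $(-\infty,0]$ and use Lemma 1(iii). For every integer $l\ge1$ this gives

$$
\int_{-\infty}^0e^{lv}\sin(\tau\theta(v))\,dv=\frac1{2i}\int_{s/2-i\pi}^{s/2+i\pi}e^{lu}\Phi(u)\,du .
$$

Consequently, with $l=j+j_0$,

$$
D_f(j)-D_f(j+1)=\frac{e^{-js}}{2is}\int_{s/2-i\pi}^{s/2+i\pi}e^{lu}(1-e^{u-s})\Phi(u)\,du .
$$

On this circle $|1-e^{u-s}|\le C|u|\le C$, and $|\Phi^{(k)}|\le C\tau^k|u|^{-k}e^{-\tau/2}$ for $0\le k\le3$. Hence the third derivative of $(1-e^{u-s})\Phi(u)$ is at most $C\tau^3e^{-\tau/2}|u|^{-2}$ in modulus. Integrate by parts three times. The boundary terms cancel by periodicity, and $\int|u|^{-2}|du|\le C/s$. We obtain

$$
|D_f(j)-D_f(j+1)|\le C\tau^3e^{-\tau/2}\,s\,e^{-js/2}(ls)^{-3}.
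$$

Since $ls\ge1+js$, part (a) follows.

(b) Let $\varphi(u)=lu-\tau\beta(u)$. We move the integral to a curve on which $\varphi$ is real. Fix $0<t<\pi$. By Lemma 1(iii), $\xi\mapsto\Im\varphi(\xi+it)$ has positive derivative on $(-\infty,s/2)$ and tends to $lt-\tau T$ at $-\infty$. By Lemma 1(ii), its value at $s/2$ exceeds $(l-\tau\beta'(s/2))t\ge0$. The same part of the lemma shows that $t_*=\tau T/l<\pi$.

For each $t\in(0,t_*)$ there is thus a unique $\xi(t)<s/2$ with $\Im\varphi(\xi(t)+it)=0$, and $\xi(t)$ is smooth. Since $\Im\varphi(\xi+it_*)>0$ for every finite $\xi\le s/2$, we have $\xi(t)\to-\infty$ as $t\uparrow t_*$.

Let $t_0=c_Bs/\tau^2$ with $c_B$ small. For $0<t\le t_0$, Lemma 1(iv) and $ls\le B\tau^2$ give

$$
\Im\varphi(it)\le lt-c\tau\sqrt{t/s}<0 .
$$

Hence $t_0<t_*$, and $0<\xi(t)<s/2$ for these $t$. By the bound on $\beta'$ in Lemma 1(iv),

$$
\varphi(\xi(t)+it)\ge\varphi(\xi(t))-C\tau\sqrt{t/s}\ge-J(l,\tau)-C,\qquad 0<t\le t_0. \tag{4.2}
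$$

Consider the primitive $I(u)=\int_0^ue^{\varphi}$ on the closure of $\Sigma$. It is real on $[0,s/2]$. Integration along the upper side of the slit shows that

$$
\Im I(u)\to\int_{-\infty}^0e^{lv}\sin(\tau\theta(v))\,dv=s\,e^{ns}D_f(n)
$$

uniformly as $\Re u\to-\infty$. Along our curve $e^\varphi$ is real, so $\frac{d}{dt}\Im I(\xi(t)+it)=e^{\varphi(\xi(t)+it)}$. Therefore

$$
s\,e^{ns}D_f(n)=\int_0^{t_*}e^{\varphi(\xi(t)+it)}\,dt\ge c\,t_0\,e^{-J(l,\tau)},
$$

by positivity of the integrand and (4.2). ∎

**Proof of Theorem 2.** We use one construction above the threshold and another below it.

*Moving the largest document size.* Let $\theta_1=\kappa/\lambda$, where $\kappa\le1/2$ is a small constant. For large $M$ we have $\theta_1<T$. Define $v_1<0$ by $\theta(v_1)=\theta_1$. By Lemma 1(iv), $|v_1|\asymp s\theta_1^2$. We will remove all the mass of $V$ from $(v_1,0)$ using only high frequencies.

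Let $\zeta$ be a bounded function supported on $(0,\theta_1)$. Its sine series on $(0,T)$ has frequencies $\tau\in(\pi/T)\mathbb N$ and coefficients

$$
\zeta_\tau=\frac2T\int_0^{\theta_1}\zeta(\theta)\sin\tau\theta\,d\theta,\qquad |\zeta_\tau|\le\frac{\|\zeta\|_\infty}{T}\min\{\tau\theta_1^2,\,2\theta_1\}.
$$

Let $\Pi\zeta$ be the part of the series with $\tau\le2\lambda$. It has at most $2\lambda T/\pi$ terms, so $\|\Pi\zeta\|_\infty\le2\kappa^2\|\zeta\|_\infty$.

Define $\zeta^0(\theta(v))=-e^{-j_0v}w(v)$ for $v_1<v<0$, and $\zeta^0=0$ elsewhere. By Lemma 2, $\|\zeta^0\|_\infty\le C$, independently of $\kappa$. The contraction principle gives a solution of

$$
\zeta=\zeta^0+\mathbf 1_{(0,\theta_1)}\Pi\zeta,\qquad \|\zeta\|_\infty\le2\|\zeta^0\|_\infty .
$$

Put $f=\zeta-\Pi\zeta$. Then $f=\zeta^0$ on $(0,\theta_1)$. Elsewhere $|f|\le C\kappa^2$, and we fix $\kappa$ so that this is at most $\eta$.

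In $L^2(0,T)$ we have $f=\sum_{\tau>2\lambda}\zeta_\tau\sin\tau\theta$. Each $D_f(j)$ is a continuous functional of $f\in L^2(0,T)$, because $|dv/d\theta|=2K|Q(v)|^{1/2}\le2Ke^{-v/2}$. Each unit interval contains at most $CT$ frequencies, so Lemma 4(a) gives

$$
\|f\|_*\le\frac CT\sum_{\tau>2\lambda}\tau^3e^{-\tau/2}\le C\lambda^3e^{-\lambda}.
$$

For large $M$, Lemma 3 now provides a system satisfying (i) and (ii), with $\tilde s/s-1=|v_1|/s\ge c_1/\lambda^2$. This proves the last assertion of the theorem.

Furthermore, for $x\ge1$, Lemma 2 gives

$$
\tilde S(n)\le Ce^{-x}\,\frac ps\int_{-\infty}^{v_1}e^{nv}w(v)\,dv\le Ce^{-n|v_1|}S(n).
$$

Thus $\log(S(n)/\tilde S(n))\ge c_1x/\lambda^2-C$. This proves (iii) for $x>B_0\lambda^2$, with a suitable constant $B_0\ge1$.

*Keeping the largest document size.* Let $x_0\le x\le B_0\lambda^2$. By (2.2), we can fix $\delta\in(0,1/2]$ so that $\Lambda=(1+\delta)\lambda$ satisfies $J(n,\Lambda)\le(1+\epsilon/2)J$. Put

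$$
l=n+j_0,\qquad \tau_1=\min\{\Lambda,\ l/\beta'(s/2)\},
$$

and let $\tau$ be the largest multiple of $\pi/T$ not exceeding $\tau_1$. Then $\tau_1-\tau\le C$. For large $x_0$ and $M_0$, $\tau$ is large and $\tau\asymp\min\{x,\lambda\}$. In particular, the assumptions of Lemma 4(b) hold with a constant $B$.

Take $v_1=0$ and

$$
f(\theta)=\eta\,e^{(\tau-\Lambda)/2}\sin\tau\theta .
$$

By Lemma 4(a), $\|f\|_*\le C\tau^3e^{-\Lambda/2}$. Lemma 3 therefore gives a system with $\tilde b=b$ that satisfies (i) and $m\chi^2\le C\lambda^6M^{-\delta}$. This proves (ii) for large $M$.

It remains to prove (iii). If $\tau_1<\Lambda$, the maxima defining $J(l,\tau_1)$ and $J(l,\Lambda)$ are both attained at $u=s/2$. In all cases, then,

$$
\frac{\Lambda-\tau}2+J(l,\tau)\le\frac{\Lambda-\tau_1}2+J(l,\tau_1)+C=J(l,\Lambda)+C\le J(n,\Lambda)+C .
$$

Lemmas 2 and 4(b) give

$$
R:=\frac{pD_f(n)}{S(n)}\ge c\,\frac{x}{\tau^2}\,e^{-J(n,\Lambda)} . \tag{4.3}
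$$

Also $R\le1$, since the perturbation is dominated by $w$.

We check that the normalization in Lemma 3 does not cancel this change. By (2.1) and the monotonicity of $J$ in $n$,

$$
\frac\Lambda2-J(n,\Lambda)\ge\frac12\min\{x,\ \Lambda s\beta'(s/2)\}\ge c\tau .
$$

Hence $|D_f(0)|/R\le C\tau^5e^{-c\tau}\le1/4$ when $x_0$ and $M_0$ are large. It follows that

$$
\log\frac{\tilde S(n)}{S(n)}=\log(1+R)-\log(1+pD_f(0))\ge\frac R4 .
$$

Finally, $x/\tau^2\ge c/J$ by (2.1). Thus (4.3) gives

$$
R\ge cJ^{-1}e^{-(1+\epsilon/2)J}\ge c\,e^{-(1+\epsilon)J}.
$$

Since $x\le B_0\lambda^2$, this proves (iii). ∎

## Appendix. A note on the empirical tail

We verify the standard weighted bound (2.12). Let $Y(t)$ count how many of $m$ independent uniform variables lie in $[0,t]$. The sequences $(mS_m(j))_j$ and $(Y(S(j)))_j$ have the same law.

The process $(Y(t)-mt)/(1-t)$ is a martingale with variance $mt/(1-t)$. Doob's inequality on $[0,1/2]$ and the symmetry $t\mapsto1-t$ give

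$$
\mathbb P\Big[\sup_{t\le t_1}|Y(t)-mt|>z\Big]\le\frac{4mt_1}{z^2},\qquad 0<t_1\le1 .
$$

On the range $2^k\le1+mt<2^{k+1}$ we have $\omega(mt)\ge c\,2^{k/2}(k+1)$. The probability that $|Y(t)-mt|>H_0\,\omega(mt)$ somewhere in this range is therefore at most $CH_0^{-2}(k+1)^{-2}$, with $C$ absolute. Summing over $k\ge0$ and taking $H_0$ large proves (2.12).

## References

[1] Asmussen, S., Fiorini, P., Lipsky, L., Rolski, T. and Sheahan, R. (2008). Asymptotic behavior of total times for jobs that must start over if a failure occurs. *Math. Oper. Res.* **33**, 932–944.

[2] Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

[3] Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390–1420.

[4] Fiorini, P. M., Sheahan, R. and Lipsky, L. (2005). On unreliable computing systems when heavy-tails appear as a result of the recovery procedure. *ACM SIGMETRICS Perform. Eval. Rev.* **33**, 15–17.

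[5] Jelenković, P. R. and Skiani, E. D. (2012). Distribution of the number of retransmissions of bounded documents. arXiv:1210.8421.

[6] Jelenković, P. R. and Tan, J. (2007). Can retransmissions of superexponential documents cause subexponential delays? In *Proc. IEEE INFOCOM 2007*.

[7] Jelenković, P. R. and Tan, J. (2007). Characterizing heavy-tailed distributions induced by retransmissions. arXiv:0709.1138.

[8] Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* **13**, 1094–1122.

[9] Newman, D. J. and Rivlin, T. J. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Math.* **14**, 451–455.

[10] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[11] Rebafka, T. and Roueff, F. (2010). Nonparametric estimation of the mixing density using polynomials. arXiv:1002.4516.

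[12] Roueff, F. and Rydén, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33**, 2066–2108.

[13] Tan, J. and Shroff, N. B. (2010). Transition from heavy to light tails in retransmission durations. In *Proc. IEEE INFOCOM 2010*.

[14] Temme, N. M. (1994). Steepest descent paths for integrals defining the modified Bessel functions of imaginary order. *Methods Appl. Anal.* **1**, 14–24.

[15] Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* **60**, 901–915.
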